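\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ksym}{\kappa_{\mathrm{sym}}}
\newcommand{\kbern}{\kappa_{\mathrm{Bern}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Random vectors with fixed marginals and correlations:\\
the limits of the Bernoulli reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convexity parameter of two random variables locates their correlation between the smallest and largest values that their marginals allow. Huber and Mari\'c showed that any array of convexity parameters attained by $n$ symmetric Bernoulli variables is attained for all real marginals with finite variance. We study how much of this remains for marginals on $\R^d$ with finite second moments, where covariance means the expected inner product of the centered vectors. The arrays attainable for all such marginals form an octahedron when $n=3$ and $d\geq2$, and a single point when $n=4$ and $d\geq5$. There are none when $n\geq5$ and $d\geq11$, or when $n\geq15$ and $d\geq2$. We then ask only that every pair receive at least a fraction $\kappa$ of its maximal correlation. On the line $\kappa=1$ is possible. We prove that the best guarantee has order exactly $1/\log n$ in the plane, and order exactly $1/n$ for $d\geq6$.
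\end{abstract}

\section{Introduction}

Suppose that random vectors $X_1,\ldots,X_n$ in $\R^d$ are to be simulated together, with the law $\mu_i$ of each $X_i$ and the correlation of each pair given in advance. All marginals in this paper have finite second moments, and
\[
\cov(X,Y)=E\ip{X-EX}{Y-EY},\qquad
\corr(X,Y)=\frac{\cov(X,Y)}{\sqrt{\cov(X,X)\cov(Y,Y)}}.
\]
The marginals fix the denominator, so we work with covariances. A joint law with marginals $\mu_1,\ldots,\mu_n$ is called a coupling.

For $d=1$, Huber and Mari\'c~\cite{hm2015} gave a construction that works for all marginals at once, by reducing the problem to symmetric Bernoulli variables. They later identified its range with the cut polytope~\cite{hm2017}. Particular marginals can allow more. With uniform marginals, every correlation matrix is attainable exactly when $n\leq9$~\cite{dl2015,www2019,wz2026}.

For $d\geq2$, maximizing the covariance of one pair is the quadratic optimal transport problem, and Puccetti~\cite{puccetti2022} used this maximum to normalize the correlation of random vectors. It is well known that pairwise optimal couplings need not fit together. See Puccetti and Scarsini~\cite{ps2010} for the obstacles to a multivariate notion of comonotonicity.

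The closest quantitative work concerns couplings in which each pair has transport cost within a given factor of its minimum. Kleinberg and Tardos~\cite{kt2002} and Angel and Spinka~\cite{as2019} obtained the factor 2 for the discrete metric. Li and Anantharam~\cite{la2019} showed that for squared distance on $\R^d$, $d\geq2$, no finite factor serves all distributions at once. Such factors compare a cost with a minimum that may be close to zero. They do not say where in its range a correlation can be placed, which is the question here.

\paragraph{Universal convexity graphs.}
Let $c_{ij}^-\leq0\leq c_{ij}^+$ be the smallest and largest covariance of a coupling of $\mu_i$ and $\mu_j$. When $d=1$ these are the Fr\'echet-Hoeffding bounds.

\begin{definition}
A \emph{convexity graph} assigns a weight $\lambda_{ij}\in[0,1]$ to each edge of the complete graph on $\{1,\ldots,n\}$. It is \emph{attainable} for $\mu_1,\ldots,\mu_n$ if some coupling has
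\[
\cov(X_i,X_j)=\lambda_{ij}c_{ij}^++(1-\lambda_{ij})c_{ij}^-
\quad\text{for all }i<j.
\]
Let $\U(n,d)$ be the set of convexity graphs that are attainable for all marginals on $\R^d$.
\end{definition}

In this language, Theorem~2 of~\cite{hm2015} reads as follows.

\begin{theorem}[Huber and Mari\'c]\label{THM:hm}
$\U(n,1)$ consists of the graphs with $\lambda_{ij}=P(B_i=B_j)$, where $B_1,\ldots,B_n$ are Bernoulli variables with mean $1/2$.
\end{theorem}

In particular $\U(n,1)$ has nonempty interior for every $n$. Our first result shows that very little of this set survives for vectors. When $d\geq11$ it determines $\U(n,d)$ for every $n$.

\begin{theorem}\label{THM:exact}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] $\U(2,d)=[0,1]$, and $\U(3,d)$ is the octahedron
\[
|2\lambda_{12}-1|+|2\lambda_{13}-1|+|2\lambda_{23}-1|\leq1.
\]
\item[(b)] $\U(4,d)$ contains the graph with all weights $1/2$. If $d\geq5$, it contains nothing else.
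\item[(c)] $\U(n,d)$ is empty if $n\geq5$ and $d\geq11$. It is also empty if $n\geq15$.
\end{enumerate}
\end{theorem}

Part (c) rules out every method, not only reductions to Bernoulli variables. It is therefore natural to ask for less. Theorem~\ref{THM:hm} rests on the fact that the variables $F_i^{-1}(U)$, built from the distribution functions and a single uniform $U$, reach all the upper bounds together. The next definition measures how much of that fact remains.

\begin{definition}
Let $\kappa(n,d)$ be the largest $\kappa\in[0,1]$ such that all marginals $\mu_1,\ldots,\mu_n$ on $\R^d$ have a coupling with
\begin{equation}\label{EQN:kappa}
\cov(X_i,X_j)\geq\kappa\,c_{ij}^+\quad\text{for all }i<j.
\end{equation}
\end{definition}

Thus $\kappa(n,1)=1$, and $\kappa(n,d)$ is nonincreasing in both arguments.

\begin{theorem}\label{THM:fraction}
There are absolute constants $c,C>0$ such that for all $n\geq2$,
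\[
\frac{c}{\log n}\leq\kappa(n,2)\leq\frac{C}{\log n}.
\]
For all $n\geq2$ and $d\geq6$,
\[
\frac1n\leq\kappa(n,d)\leq\frac4{n-1}.
\]
\end{theorem}

The bound $1/n$ comes from splitting the vectors into random disjoint pairs. So already in $\R^6$, no method has a worst-case guarantee that beats this simple one by more than a constant factor. In the plane, by contrast, only a logarithm is lost, whatever the marginals.

Finally, Theorem~\ref{THM:hm} says that symmetric Bernoulli marginals are the hardest ones. Define $\ksym(n,d)$ like $\kappa(n,d)$, but using only marginals invariant under $x\mapsto-x$. Define $\kbern(n,d)$ using only marginals uniform on a set $\{v,-v\}$.

\begin{theorem}\label{THM:sym}
For all $n\geq2$ and $d\geq1$,
\[
\frac{\kbern(n,d)}{2d^2}\leq\ksym(n,d)\leq\kbern(n,d)
\qquad\text{and}\qquad
\kbern(n,d)\geq\frac{4^{-d}}{\sqrt{3n}}.
\]
\end{theorem}

Among symmetric marginals, then, the Bernoulli ones remain the hardest up to a factor that does not depend on $n$. Among all marginals on $\R^6$ they do not, since $\kbern(n,6)/\kappa(n,6)$ grows at least like $\sqrt n$.

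Sections~\ref{SEC:exact}, \ref{SEC:fraction} and~\ref{SEC:sym} prove Theorems~\ref{THM:exact}, \ref{THM:fraction} and~\ref{THM:sym}. Three standard facts are used throughout (see~\cite{villani2003}). The couplings of given marginals form a weakly compact convex set on which covariances are continuous. Couplings prescribed along the edges of a tree can be glued into one joint law. Every coupling of two uniform laws on $N$ points is a mixture of bijections.

\section{Proof of Theorem~\ref{THM:exact}}\label{SEC:exact}

Use the coordinates $z_{ij}=2\lambda_{ij}-1\in[-1,1]$. For $s\in\{-1,1\}^n$, replacing each $X_i$ by $s_iX_i$ changes $z_{ij}$ to $s_is_jz_{ij}$. Call this operation \emph{switching}. The set $\U(n,d)$ is convex and closed under switching. It can only shrink as $d$ grows, and deleting a vertex maps it into $\U(n-1,d)$. So each restriction need only be proved at the smallest stated $n$ and $d$.

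\subsection{Graphs that are always attainable}

\begin{lemma}\label{LEM:tree}
For every $d$, $\U(2,d)=[0,1]$, the set $\U(3,d)$ contains the octahedron, and $\U(4,d)$ contains $z=0$.
\end{lemma}

\begin{proof}
Fix the marginals, and let $K$ be the compact convex set of attainable $z$. Take real coefficients $a_e$ on the edges and a spanning tree $T$. Gluing extremal couplings gives a point of $K$ with $a_ez_e=|a_e|$ for all $e\in T$. Hence
\[
\max_{z\in K}\sum_e a_ez_e\geq\sum_{e\in T}|a_e|-\sum_{e\notin T}|a_e|.
\]
For $n=2$ this gives $K=[-1,1]$. For $n=3$, let $T$ omit an edge with the smallest $|a_e|$. The right side is then at least $\max_e|a_e|$, which is the maximum of $\sum a_ez_e$ over the octahedron. For $n=4$, the paths $1,2,3,4$ and $2,4,1,3$ partition the edges, so one of them makes the right side nonnegative. In both cases the separating hyperplane theorem finishes the proof.
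\end{proof}

\subsection{The $n=3$ case}

Let $X_i=\xi_iv_i$, where the $\xi_i$ are fair signs and $v_1,v_2,v_3$ are unit vectors in the plane. Every coupling has $\sum_{i<j}E[\xi_i\xi_j]\geq-1$. If the $v_i$ are equal, then $z_{ij}=E[\xi_i\xi_j]$. If they make angles of $120^\circ$, then $z_{ij}=-E[\xi_i\xi_j]$. So every $z\in\U(3,2)$ satisfies $|z_{12}+z_{13}+z_{23}|\leq1$. Switching gives all eight inequalities $\pm z_{12}\pm z_{13}\pm z_{23}\leq1$. With Lemma~\ref{LEM:tree}, this proves (a).

\subsection{The $n=4$ and $n=5$ cases: finite affine planes}

\begin{lemma}\label{LEM:plane}
Let $q\in\{3,4\}$, $n=q+1$ and $d=1+(q+1)(q-2)$. There are $n$ marginals on $\R^d$ for which every attainable convexity graph satisfies
\[
\sum_{i<j}(1-\lambda_{ij})\leq n-1.
\]
\end{lemma}

\begin{proof}
The plane $\F_q^2$ has $n$ lines $D_1,\ldots,D_n$ through the origin. Let $P_i=D_i\setminus\{0\}$, and let $L_i$ be the set of the other lines parallel to $D_i$. Both sets have $q-1$ elements. Let $W$ be the space of real functions on $\F_q^2\setminus\{0\}$ that sum to zero on each $P_i$. It has dimension $d-1$, and the orthogonal projection $\Pi$ onto it satisfies
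\begin{equation}\label{EQN:proj}
\ip{\Pi\ind_A}{\Pi\ind_B}=|A\cap B|-\frac1{q-1}\sum_k|A\cap P_k|\,|B\cap P_k|.
\end{equation}
Map points $u$ and lines $\ell$ into $\R\oplus W$ by
\[
v(u)=\bigl(1,\ \Pi\ind_{\{u\}}\bigr),\qquad
v(\ell)=\bigl(-1,\ -2(q-1)\Pi\ind_\ell\bigr).
\]
Let $\mu_i$ be the law of $v(O_i)$, where $O_i$ is uniform on $P_i\cup L_i$. Its mean is zero, because $\Pi$ annihilates the indicators of $P_i$ and of its complement. The map $v$ is injective on $P_i\cup L_i$, so couplings of the $\mu_i$ correspond to couplings of the $O_i$.

Take $i\neq j$. A line of $L_j$ misses $P_j$ and meets every other $P_k$ once, and it meets each line of $L_i$ in one nonzero point. Hence \eqref{EQN:proj} equals $0$ for a point of $P_i$ and a point of $P_j$. It equals $1-(n-2)/(q-1)=0$ for a line of $L_i$ and a line of $L_j$. It equals $\ind(u\in\ell)-1/(q-1)$ for $u\in P_i$ and $\ell\in L_j$. In all cases
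\[
\ip{v(O_i)}{v(O_j)}=1-2(q-1)\,\ind(O_i\sim O_j),
\]
where $O_i\sim O_j$ means that one is a point and the other is a line through it.

The relation $\sim$ is a bijection between $P_i\cup L_i$ and $P_j\cup L_j$, so $P(O_i\sim O_j)$ can be $1$. It can also be $0$, by pairing points with points and lines with lines. Therefore $1-\lambda_{ij}=P(O_i\sim O_j)$ in every coupling.

The incidence graph of points and lines is bipartite and has no 4-cycle. Since $n\leq5$, the objects $O_1,\ldots,O_n$ always span a forest, which has at most $n-1$ edges. Taking expectations proves the lemma.
\end{proof}

The two cases are $(n,d)=(4,5)$ and $(5,11)$. By the lemma and switching, every $z\in\U(n,d)$ satisfies
\[
\sum_{i<j}s_is_jz_{ij}\geq\binom n2-2(n-1)\quad\text{for all }s\in\{-1,1\}^n.
\]
The left side has average zero over $s$. When $n=5$ the right side is $2$, so $\U(5,11)$ is empty. When $n=4$ the right side is $0$, so the left side vanishes for every $s$, which forces $z=0$. This proves (b) and the first half of (c).

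\subsection{The $n=15$ case: triangles in the plane}

If $\U(15,2)$ were nonempty, averaging over switchings would show that it contains $z=0$. Let $\nu_\theta$ be the uniform law on $\{(-6,1),(0,-2),(6,1)\}$, rotated about the origin by $\theta$. It has mean zero. For the six bijections between $\nu_\phi$ and $\nu_{\phi+\theta}$, three times the covariance equals
\[
78\cos\theta,\qquad-66\cos\theta,\qquad33\cos\theta\ \text{(twice)},\qquad
-39\cos\theta\pm36\sin\theta.
\]
Let $m(\theta)=m(-\theta)$ be the midpoint of the largest and smallest of these numbers. Then $m(0)=6$, and
\[
m(72^\circ)=\tfrac12(39\cos72^\circ-36\sin72^\circ)<-11,\qquad
m(144^\circ)=6\cos144^\circ<-4.8.
\]
Take three copies of $\nu_\theta$ for each of the five multiples $\theta$ of $72^\circ$. A coupling with $z=0$ would have
\[
3E|X_1+\cdots+X_{15}|^2=15\bigl[78+2m(0)+6m(72^\circ)+6m(144^\circ)\bigr]<0,
\]
which is impossible. This completes the proof of Theorem~\ref{THM:exact}.

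\section{Proof of Theorem~\ref{THM:fraction}}\label{SEC:fraction}

In both upper bounds we use $2m$ marginals, where $m=\lfloor n/2\rfloor$, and call the vectors $X_1,\ldots,X_m,Y_1,\ldots,Y_m$.

\subsection{The $d\geq6$ case}

For the lower bound, pick a residue $k$ modulo $n$ uniformly. The pairs $\{i,j\}$ with $i+j\equiv k$ are disjoint. Couple each of them optimally, and make these pairs and any unpaired vectors independent. Then $\cov(X_i,X_j)=c_{ij}^+/n$ for all $i<j$.

The upper bound encodes incidences of points and lines by squaring a linear equation, a lifting used in computational geometry by Erickson~\cite{erickson1996}. Fix $Q>m^2$. For $i,j\in\{1,\ldots,m\}$ and $a,b\in\{1,\ldots,Q\}$, put
\[
x_{ia}=(1-2a^2,\,-4ai,\,4a,\,-2i^2,\,4i,\,-2),\qquad
y_{jb}=(1,\,j,\,b,\,j^2,\,jb,\,b^2),
\]
so that
\[
\ip{x_{ia}}{y_{jb}}=1-2(b-a-ij)^2.
\]
For $0<\epsilon<1/(2Q)$, let $X_i$ equal each $x_{ia}$ with probability $\epsilon$, and $0$ otherwise. Define the law of $Y_j$ in the same way from the $y_{jb}$. The means are $O(\epsilon)$ as $\epsilon\to0$, so $\cov(X_i,Y_j)=E\ip{X_i}{Y_j}+O(\epsilon^2)$ uniformly over couplings.

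For a single pair $(X_i,Y_j)$, match $x_{ia}$ with $y_{j,a+ij}$ whenever $a+ij\leq Q$, and match all other nonzero values with $0$. This shows that the maximal covariance is at least $\epsilon(Q-m^2)-O(\epsilon^2)$.

Now take any outcome of any coupling. Let $I=\{i:X_i\neq0\}$ and $J=\{j:Y_j\neq0\}$. Each entry of the matrix $(\ip{X_i}{Y_j})_{I\times J}$ equals $1$ or is at most $-1$. Two different rows both equal $1$ in at most one column, because $a+ij=a'+i'j$ determines $j$ when $i\neq i'$. So the entries of any two rows add up to at most $2$. If $|I|\geq2$, averaging over pairs of rows bounds the sum of all entries by $|I|$. If $|I|\leq1$, the sum is at most $|J|$. Therefore
\[
\sum_{i,j}E\ip{X_i}{Y_j}\leq E|I|+E|J|=2mQ\epsilon.
\]
Thus \eqref{EQN:kappa} requires $\kappa m^2(Q-m^2)\leq2mQ+O(\epsilon)$. Letting $\epsilon\to0$ and then $Q\to\infty$ gives $\kappa(n,6)\leq2/m\leq4/(n-1)$.

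\subsection{The $d=2$ case: upper bound}

This is the classical argument for triangular truncation~\cite{kp1970}. Let $X_i=\xi_i\cdot(1,i)$ and $Y_j=\eta_j\cdot(-j,1)$ with fair signs $\xi_i,\eta_j$. Their covariance is $(i-j)E[\xi_i\eta_j]$, and its maximum is $|i-j|$. Hilbert's inequality says that $\sum_{i\neq j}a_ib_j/(i-j)\leq\pi\|a\|_2\|b\|_2$ for real vectors $a,b$. So \eqref{EQN:kappa} gives
\[
\pi m\geq\sum_{i\neq j}\frac{E[\xi_i\eta_j]}{i-j}
\geq\kappa\sum_{i\neq j}\frac1{|i-j|}=2\kappa m\sum_{k=2}^m\frac1k.
\]
Together with $\kappa\leq1$, this shows $\kappa(n,2)\leq C/\log n$.

\subsection{The $d=2$ case: building the coupling}\label{SEC:build}

We may assume that all means are zero. It is enough to prove \eqref{EQN:kappa} for a set of tuples of marginals that is dense in the quadratic Wasserstein distance. Indeed, gluing turns a coupling of one tuple into a coupling of a nearby tuple with nearly the same covariances. Hence the $c_{ij}^+$ are continuous, and compactness carries \eqref{EQN:kappa} to the limit.

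So let each $\mu_i$ be uniform on a set $V_i$ of $N\geq3$ vectors with sum zero. Call these vectors \emph{atoms}. After a small perturbation, no atom lies on a coordinate axis, and no two of the $nN$ atoms are parallel or orthogonal.

A \emph{team} is a nonempty set of atoms, at most one from each $V_i$, whose pairwise inner products are nonnegative. Let $\gamma_{ij}(T)$ be the inner product of the atoms of $T$ from $V_i$ and $V_j$, or $0$ if either is missing. The first lemma turns weighted teams into a coupling, using the rounding rule of Kleinberg and Tardos~\cite{kt2002}.

\begin{lemma}\label{LEM:teams}
Suppose the teams have weights $w_T\geq0$ with $\sum_{T\ni x}w_T\leq1$ for every atom $x$. Then some coupling has
\[
\cov(X_i,X_j)\geq\frac1{2N}\sum_Tw_T\gamma_{ij}(T)\quad\text{for all }i<j.
\]
\end{lemma}

\begin{proof}
Add weight to one-atom teams until each atom has total weight exactly $1$. Draw an independent sequence of teams with probabilities proportional to $w_T$. Let $X_i$ be the first atom of $V_i$ to appear. It is uniform on $V_i$.

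Among the teams meeting $V_i\cup V_j$, the first to be drawn is $T$ with probability $w_T/Z$, where $Z\leq2N$ is their total weight. If $T$ meets both sets, then $\ip{X_i}{X_j}=\gamma_{ij}(T)\geq0$. If it meets only one, the other vector is decided by later draws and has conditional mean zero. So $\cov(X_i,X_j)=\sum_Tw_T\gamma_{ij}(T)/Z$.
\end{proof}

The aim is now to find teams that collect a constant fraction of each $Nc_{ij}^+$ while using each atom $O(\log n)$ times. On the line one would sort the atoms and group those of equal rank. In the plane we remove the atoms in layers, by means of the next lemma.

\begin{lemma}\label{LEM:layer}
Let $R$ be a finite nonempty set whose elements have sizes $r_x>0$ and distinct positions $p_x\in\R$. Put $f_x(t)=r_x(p_x-t)_+$. There are distinct $x_1,\ldots,x_K\in R$ and nonempty intervals $I_k=(t_k,p_{x_k}]$, with $t_K=-\infty$, such that
\begin{enumerate}
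\item[(i)] $f_x\leq4\sum_kf_{x_k}$ for every $x\in R$;
\item[(ii)] $f_{x_{k+1}}(t)\geq4f_{x_k}(t)$ whenever $k<K$ and $t\leq t_k$;
\item[(iii)] $I_k\cap I_l=\emptyset$ whenever $l\geq k+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_x(t)=r_x(p_x-t)$, and write $g_k,r_k,p_k$ when $x=x_k$. Let $x_1$ have the largest position. Given $x_k$, set $R_k=\{x\in R:r_x>4r_k\}$. If $R_k$ is empty, stop with $K=k$. Otherwise, for each $x\in R_k$ the affine function $g_x-4g_k$ is strictly decreasing. Let $t_k$ be the largest of the zeros of these functions, and let $x_{k+1}\in R_k$ attain it. Then (ii) holds, and
\begin{equation}\label{EQN:greedy}
g_{k+1}(t_k)=4g_k(t_k),\qquad
g_x(t)\leq4g_k(t)\quad(x\in R_k,\ t\geq t_k).
\end{equation}

We claim that $p_x<p_k$ for all $x\in R_k$. This is clear for $k=1$. If it holds for some $k<K$, then $g_x-4g_k$ is negative at $p_k$ for $x\in R_k$, so $t_k<p_k$ and $g_{k+1}(t_k)>0$. For $x\in R_{k+1}\subset R_k$, \eqref{EQN:greedy} and $r_x>4r_{k+1}$ give
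\begin{equation}\label{EQN:quarter}
g_x(t_k)\leq g_{k+1}(t_k),\qquad p_x-t_k<\tfrac14(p_{k+1}-t_k).
\end{equation}
The second inequality proves the claim for $k+1$, and the first shows that $t_{k+1}<t_k$. In particular the $p_k$ decrease and the $I_k$ are nonempty.

For (iii), suppose $k+3\leq K$ and set $\delta=p_{k+2}-t_{k+1}>0$. Then
\[
g_{k+2}(t_{k+1})=4g_{k+1}(t_{k+1})\geq4g_{k+1}(t_k)\geq4g_{k+2}(t_k).
\]
So $p_{k+2}-t_k\leq\delta/4$, that is, $t_k\geq t_{k+1}+3\delta/4$. On the other hand, \eqref{EQN:quarter} at index $k+1$ gives $p_{k+3}<t_{k+1}+\delta/4$. Hence $p_{k+3}<t_k$, which proves (iii).

For (i), let $k$ be the first index with $r_x\leq4r_k$. If $k=1$, then $f_x\leq4f_{x_1}$. Otherwise $x\in R_{k-1}$, so $g_x\leq4g_{k-1}$ on $[t_{k-1},\infty)$. At $t_{k-1}$ we have $g_x\leq g_k\leq4g_k$. Since $r_x\leq4r_k$, the inequality $g_x\leq4g_k$ persists to the left of $t_{k-1}$. Taking positive parts gives (i).
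\end{proof}

\paragraph{Layers.}
Fix an ordered pair $(A,B)$ of open quadrants, possibly equal. Give each index $i$ type 1 or type 2. An index of type 1 uses only its atoms in $A$, and an index of type 2 only its atoms in $B$. With $e_1,e_2$ the standard basis, choose $e=\pm e_1$ and $e'=\pm e_2$ so that $\ip{\cdot}{e}>0$ on $A$ and $\ip{\cdot}{e'}>0$ on $B$. Write atoms $x$ of type 1 and $y$ of type 2 as
\[
x=r_x(e+p_xe'),\qquad y=r_y(e'-p_ye).
\]
The sizes $r$ are positive, the positions $p$ are all distinct, and
\begin{equation}\label{EQN:product}
\ip xy=r_xr_y(p_x-p_y).
\end{equation}

For $i$ of type 1, apply Lemma~\ref{LEM:layer} to $V_i\cap A$, remove the selected atoms, and repeat. This produces layers $S_i^1,S_i^2,\ldots$, which are eventually empty. The atoms of $S_i^h$ have \emph{level} $h$, and each such atom $x$ comes with an interval $I_x$ whose right endpoint is $p_x$. For $j$ of type 2, do the same to $V_j\cap B$ with the line reflected, so that each $I_y$ has left endpoint $p_y$.

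Call $x\in S_i^h$ and $y\in S_j^h$ \emph{close} if $p_y\in I_x$ and $p_x\in I_y$. In that case $p_y<p_x$ and $[p_y,p_x]\subset I_x\cap I_y$. Let $G_{ij}(A,B)$ be the sum of $\ip xy$ over the close pairs of all levels, when $i$ has type 1 and $j$ has type 2.

\begin{lemma}\label{LEM:close}
For $i\neq j$, $\ Nc_{ij}^+\leq16\sum_{A,B}G_{ij}(A,B)$.
\end{lemma}

\begin{proof}
Fix $(A,B)$, and let
\[
F=\sum_h\ \sum_{x\in S_i^h}\ \sum_{y\in S_j^h}\ip xy_+.
\]
Consider a positive term with $p_y\notin I_x$. By (ii) and \eqref{EQN:product}, replacing $x$ by its successor in the layer multiplies the term by at least $4$. This replacement is injective, so such terms add up to at most $F/4$. The same holds for terms with $p_x\notin I_y$. Hence $F\leq2G_{ij}(A,B)$.

Now $Nc_{ij}^+$ is the sum of $\ip xy$ over an optimal bijection from $V_i$ to $V_j$. Consider its pairs with $x\in A$ and $y\in B$. If $x$ has level $h$ and $y$ has level at least $h$, then (i) gives $\ip xy\leq4\sum_{y'\in S_j^h}\ip x{y'}_+$. Each $x$ occurs once, so these pairs contribute at most $4F$. By symmetry, so do the pairs in which $y$ has the smaller level. The total is at most $8F\leq16G_{ij}(A,B)$. Sum over $(A,B)$.
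\end{proof}

\paragraph{Teams.}
Let each index $i$ choose a residue modulo $3$, and keep from each of its layers only the atoms $x_k$ with $k$ in that class. By (iii), the kept atoms of a layer have disjoint intervals. The record-counting step in the next proof is the one used for weighted random search trees~\cite{sa1996}.

\begin{lemma}\label{LEM:records}
Fix the quadrants, types and residues. There is a random list of teams such that every close pair of kept atoms lies in a common team, and each atom lies in at most $1+\ln(2n)$ teams in expectation.
\end{lemma}

\begin{proof}
Treat each level separately, and let $S$ be the set of all kept atoms of that level. Define the matrix $M_{vu}=\ind(p_u\in I_v)$ for $u,v\in S$. Its column sums are at most $n$. Therefore
\[
\omega=\sum_{k\geq0}(2n)^{-k}M^k\ind
\]
converges to a positive vector with $M\omega\leq2n\omega$. Give each $u\in S$ an independent exponential time with rate $\omega_u$. Let $T_u$ consist of those $v\in S$ for which $p_u\in I_v$ and $u$ has the earliest time among the atoms of $S$ with positions between $p_u$ and $p_v$, inclusive.

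Each $T_u$ is a team. It contains $u$, and it has at most one atom from each $V_i$ because the intervals are disjoint. Members of the same type lie in the same quadrant. Members $x$ of type 1 and $y$ of type 2 satisfy $p_y\leq p_u\leq p_x$, so $\ip xy\geq0$ by \eqref{EQN:product}.

If $x,y\in S$ are close, then both belong to $T_u$, where $u$ has the earliest time among the atoms of $S$ with positions in $[p_y,p_x]$.

Finally, fix $v\in S$, and list the atoms of $S$ with positions in $I_v$ as $u_1=v,u_2,\ldots$, moving away from $p_v$. The expected number of teams containing $v$ is
\[
\sum_k\frac{\omega_{u_k}}{\omega_{u_1}+\cdots+\omega_{u_k}}
\leq1+\ln\frac{(M\omega)_v}{\omega_v}\leq1+\ln(2n).\qedhere
\]
\end{proof}

To finish, choose $(A,B)$, the types and the residues independently and uniformly, and then draw the list of Lemma~\ref{LEM:records}. Put $L=1+\ln(2n)$. Let $w_T$ be the expected number of appearances of $T$, divided by $L$. These weights meet the hypothesis of Lemma~\ref{LEM:teams}.

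Each $(A,B)$ has probability $1/16$. The indices $i,j$ have types $1,2$ with probability $1/4$, and a given close pair is then kept with probability $1/9$. Since every $\gamma_{ij}(T)$ is nonnegative, Lemma~\ref{LEM:close} gives
\[
\sum_Tw_T\gamma_{ij}(T)\geq\frac1{576L}\sum_{A,B}G_{ij}(A,B)\geq\frac{Nc_{ij}^+}{9216L}.
\]
By Lemma~\ref{LEM:teams}, $\kappa(n,2)\geq1/(18432L)$. This completes the proof of Theorem~\ref{THM:fraction}.

\section{Proof of Theorem~\ref{THM:sym}}\label{SEC:sym}

\subsection{Reduction to two-point marginals}

The inequality $\ksym\leq\kbern$ is immediate. For the other direction, the approximation argument of Section~\ref{SEC:build} lets us take each $\mu_i$ uniform on a symmetric list of $N=dH$ vectors.

From the list, select a basis of its span with the largest volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg~\cite{ak2008}: by Cramer's rule, every vector in the list is a combination of the basis with coefficients in $[-1,1]$. Pad the basis to $d$ members of the list, remove them, and repeat. This gives layers $S_i^1,\ldots,S_i^H$.

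For $i\neq j$, let $F_h=\sum_{x\in S_i^h,\,y\in S_j^h}|\ip xy|$. If $x$ and $y$ both have level at least $h$, then $|\ip xy|\leq F_h$. In an optimal bijection, at most $2d$ pairs have $h$ as their smaller level. So $Nc_{ij}^+\leq2d\sum_hF_h$.

Pick one level $h$ uniformly, and given $h$, pick each $Y_i\in S_i^h$ independently and uniformly. Then $Y_i$ has law $\mu_i$, and
\[
E|\ip{Y_i}{Y_j}|=\frac1{Hd^2}\sum_hF_h\geq\frac{c_{ij}^+}{2d^2}.
\]
Given $Y=(Y_1,\ldots,Y_n)$, the definition of $\kbern$ supplies fair signs $\xi_i$ with
\[
E[\xi_i\xi_j\mid Y]\,\ip{Y_i}{Y_j}\geq\kbern(n,d)\,|\ip{Y_i}{Y_j}|.
\]
By symmetry $X_i=\xi_iY_i$ has law $\mu_i$. Taking expectations shows $\ksym\geq\kbern/(2d^2)$.

\subsection{The two-point case}

Given $v_1,\ldots,v_n$, let $\sigma_{ij}=1$ if $\ip{v_i}{v_j}\geq0$, and $\sigma_{ij}=-1$ otherwise. We need fair signs with $\sigma_{ij}E[\xi_i\xi_j]\geq4^{-d}/\sqrt{3n}$. Partition the indices into $2^d$ classes, possibly empty, by assigning each $v_i$ to a closed orthant containing it. Then $\sigma_{ij}=1$ within a class. Use each of two rules with probability $1/2$.

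The first rule gives each class one common fair sign, independently of the other classes. The second picks an ordered pair $(A,B)$ of different classes uniformly and gives independent fair signs to all indices outside $A$. For $i\in A$, it lets $\xi_i$ be the sign of $\sum_{j\in B}\sigma_{ij}\xi_j$, with ties broken by independent fair coins. Under this rule, for $i\in A$ and $j\in B$,
\[
\sigma_{ij}E[\xi_i\xi_j\mid A,B]=\frac1{|B|}E\Bigl|\sum_{k\in B}\xi_k\Bigr|\geq\frac1{\sqrt{3n}},
\]
by the inequality $E|Z|\geq(EZ^2)^{3/2}/(EZ^4)^{1/2}$. All other pairs from different classes are conditionally uncorrelated. The second rule is used with two given classes, in either order, with probability at least $4^{-d}$. This gives the bound for pairs from different classes.

A pair within one class has correlation $1$ under the first rule. Under the second its correlation is at least $-1/2$, since it is uncorrelated unless its class is $A$. Overall it has correlation at least $1/4$, which completes the proof.

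\section{Conclusions}

On the line, a full-dimensional polytope of convexity graphs is attainable for all marginals. For $d\geq11$, only what follows from gluing along trees is left: an interval for two vectors, an octahedron for three, a point for four, and nothing for five or more. In the plane nothing is left from fifteen vectors on. Even so, planar marginals can always be coupled so that each pair keeps a fraction of order $1/\log n$ of its maximal correlation, while for $d\geq6$ only order $1/n$ can be guaranteed. Both orders are sharp.

Some cases are not settled here. They are the set $\U(4,d)$ for $2\leq d\leq4$, the sets $\U(n,d)$ for $5\leq n\leq14$ and $2\leq d\leq10$, and the order of $\kappa(n,d)$ for $d=3,4,5$.

\end{document}
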